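# Great Multiplicities: Order $\sqrt N$ Channels Remove Spurious Minima from Deep Multilinear Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariance constraints can create spurious local minima. Xie and Smidt showed this for permutation representations with pointwise activations, and left open the case of models built from tensor products. Is the obstacle fundamental for these models, or does it depend on a hyperparameter? We answer this question for tensor product networks that are multilinear in their layers, a class containing activation-free tensor field networks and equivariant tensor trains. Let the network have $L$ layers and be trained on $N$ scalar labels. For every group and every set of inputs, we prove that for almost all labels every local minimum is global once each hidden representation has multiplicity at least $(L+\sqrt L+1)\sqrt{2N}$. There are three takeaways. (1) At fixed depth, the worst-case threshold has order exactly $\sqrt N$. (2) Below it, equivariance can create spurious minima that relaxation removes. (3) Exceptional labels have a different threshold, exactly $N$. The proof controls a local minimum through a possibly distant complex fixed point of the parameter symmetries.

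## 1 Introduction

*Please, sir, I want some more channels.*

Tensor products are the basic operation of many equivariant architectures [2, 12, 14, 21]. These models can be difficult to train, and the reason is debated. Relaxing equivariance during training sometimes helps [20], which suggests that the constraint is at fault. Adjusting the optimizer while keeping exact equivariance also helps [17], which suggests that it is not.

Xie and Smidt [24] studied this issue through the loss landscape. They viewed a network with permutation representations as a subspace of an MLP, and showed that hidden symmetries of the MLP can force additional minima. In their experiments, a relaxed network escaped such a minimum by changing its hidden representation. The first open direction in their conclusion concerns tensor product models, for which they had no suitable unconstrained model.

We take up that direction: **when is the loss landscape of a deep, exactly equivariant tensor product network free of spurious minima?**

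If the network is multilinear in its layers, it is an unconstrained tensor network in its channel indices. The group affects only the linear measurements through which that tensor network is observed. Selection rules make these measurements highly degenerate, so we need a theorem valid for arbitrary measurements. Depth adds a second difficulty. Saddles can have order $L$, so the second-order arguments used for matrix factorizations [4, 6, 9] do not suffice.

Section 2 defines the networks and their parameter symmetries. Section 3 states the results and explains the mechanism. Section 4 gives lower bounds and examines relaxation. The table summarizes the bounds on the smallest hidden multiplicity $m$.

| Property | Holds whenever $m\ge$ | Can fail at $m=$ |
|---|---|---|
| No spurious minima, almost all labels | $(L+\sqrt L+1)\sqrt{2N}$ | $\sqrt{N+1}-1$ |
| A non-increasing path to the optimum from every point, all labels | $2\sqrt{2N}$ | $\sqrt{N+1}-1$ |
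| No spurious minima, all labels | $N$ | $N-1$ |

For this class of networks, we draw three conclusions.

- Multiplicities of order $\sqrt N$ remove the obstacle. The bound does not depend on the group, the dimensions of the representations, or the size of the inputs.
- A shortage of one representation can create spurious minima, however many scalar channels are available. Relaxation, or a change of hidden representation, removes them in our example.
- Arbitrarily small label noise lowers the required multiplicity from $N$ to order $\sqrt N$.

## 2 Background

The algebraic tools we cite are collected in Appendix C.

### 2.1 Tensor product networks

Let a group $G$ act on a space of inputs $x$.

**Definition 2.1 (Multilinear tensor product network).** The *layers* are the $L\ge2$ nodes of a rooted tree. Each layer owns finitely many *blocks*. A block $v$ carries a real representation $U_v$ of $G$ and a multiplicity $m_v$. The root owns only the output block, which has multiplicity one. All other blocks are *hidden*.

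There are finitely many *couplings*. A coupling $a$ has a target block $v$, source blocks $w_1,\dots,w_k$ with $k\ge0$, and fixed $k$-linear maps
$$C_a(x):U_{w_1}\times\dots\times U_{w_k}\to U_v$$
satisfying $C_a(gx)(gh_1,\dots,gh_k)=gC_a(x)(h_1,\dots,h_k)$. It belongs to the layer of its target. Its sources must lie in the subtrees of $k$ distinct children of that layer.

Each coupling has a trainable tensor $W_a$. The features are
$$h_{v,i}(x)=\sum_{a\text{ with target }v}\ \sum_{i_1,\dots,i_k}W_a[i,i_1,\dots,i_k]\;C_a(x)\big(h_{w_1,i_1}(x),\dots,h_{w_k,i_k}(x)\big),$$
for $1\le i\le m_v$. The feature of the output block is $f_\theta(x)$, where $\theta=(W_a)_a$.

Couplings with $k=0$ are embeddings and biases. Those with $k=1$ include equivariant linear maps and tensor field convolutions. For the latter, $U_v$ contains one irrep per point of a point cloud, and
$$C_a(x)(h)_\alpha=\sum_\beta R(|x_{\alpha\beta}|)\,\mathrm{CG}\big(Y(\hat x_{\alpha\beta})\otimes h_\beta\big),$$
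with $R$ a radial basis function, $Y$ a spherical harmonic and CG a Clebsch–Gordan projection. Couplings with $k\ge2$ multiply learned features from different branches.

If the tree is a path, we obtain sequential networks with arbitrary trainable skip connections. These include fully connected tensor field networks without activations, a universal family [10], and the equivariant tensor trains of [14].

A *diagram* $\tau$ is obtained by choosing a root coupling and then, recursively, one coupling to produce each source. It is a tree whose nodes come from distinct layers and whose edges are hidden blocks. Expanding the recursion gives
$$f_\theta=\sum_\tau W_\tau\,\phi_\tau. \tag{1}$$
The scalar $W_\tau$ is the contraction of the weight tensors along the edges of $\tau$. The equivariant function $\phi_\tau$ depends on neither the weights nor the multiplicities.

### 2.2 Parameter symmetries and loss landscapes

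We consider losses $\frac12\|\mathcal Af_\theta-y\|^2$, where $\mathcal A$ is a linear map into a real Hilbert space. This covers finite training sets, derivative labels such as forces, and population losses.

Put $c_\tau=\mathcal A\phi_\tau$. Let $\mathcal S$ be the span of these vectors and let $N=\dim\mathcal S\ge1$. Thus $N$ is at most the number of scalar labels. Projecting $y$ onto $\mathcal S$ changes the loss by a constant, so we identify $\mathcal S$ with $\mathbb R^N$ and write
$$F(\theta)=\sum_\tau W_\tau c_\tau,\qquad \mathcal L_y(\theta)=\tfrac12|F(\theta)-y|^2,\qquad y\in\mathbb R^N.$$
A point with $F(\theta)=y$ is optimal among networks of all multiplicities. Local minima are not assumed to be strict.

Let $\Theta=\bigoplus_\ell\Theta_\ell$ be the parameter space, split by layer, and let $m$ be the smallest hidden multiplicity. Three facts follow from (1).

1. $F$ is affine in each layer and linear in the root layer.
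2. $F$ is invariant under $\Gamma=\prod_{v\text{ hidden}}\mathrm{GL}(m_v)$. A matrix acts on the target indices of its block, and its inverse transpose acts on the source indices.
3. $F(\theta\oplus\theta')=F(\theta)+F(\theta')$. Here the two networks occupy disjoint channels, mixed entries are zero, and weights without hidden indices are added.

Each multiple of $c_\tau$ is attained with multiplicity one, by using only the couplings of $\tau$. By fact 3, every $y$ is attained at sufficiently large multiplicities.

Throughout, set $s=\lfloor\sqrt{2N}\rfloor$.

**Definition 2.2 (Narrow point).** A parameter is *narrow* if every entry with a hidden index greater than $s$ is zero. The narrow points form the fixed point subspace $\Theta^{\mathrm{nar}}$ of the subgroup $\prod_v\mathrm{GL}(m_v-s)$.

**Definition 2.3 (Ruled set).** A set $\mathcal X$ of real or complex parameters is *ruled* if, for every $\theta\in\mathcal X$ and every layer $\ell$, there is a linear subspace $\Lambda\subset\Theta_\ell$ of codimension at most $N$ with $\theta+\Lambda\subset\mathcal X$.

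Every fiber of $F$ is closed, $\Gamma$-invariant and ruled.

## 3 Loss landscape of tensor product networks

This section gives the statements and the ideas behind them. Full proofs are in Appendix D.

### 3.1 No spurious minima at multiplicity of order $\sqrt N$

**Conditions:**

**C1.** *The network has the form of Definition 2.1.* Its dependence on the input can be arbitrarily nonlinear. However, the filters are fixed, channel mixing is fully connected, and learned features are neither passed through activations nor multiplied by themselves. Section 4.3 shows that some such restriction is necessary.

**C2.** $m\ge(L+\sqrt L+1)\sqrt{2N}$. Section 4.1 shows that the dependence on $N$ is optimal.

**Theorem 3.1 (No spurious minima).** *Under C1 and C2, there is a nonzero polynomial $D$ on $\mathbb R^N$ such that, whenever $D(y)\ne0$, every local minimum $\theta$ of $\mathcal L_y$ satisfies $F(\theta)=y$.*

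The theorem needs no regularizer, no assumption on the inputs, and no rank or norm assumption on the local minimum.

**Corollary 3.2.** *Under C1 and C2, every local minimum is almost surely global in each of the following settings.*

*(a) The training set is finite and its labels are perturbed by noise with a joint density.*

*(b) The labels come from a noiseless teacher of the same architecture whose weights have a joint density.*

### 3.2 The role of the fixed point subspace

In [24], a fixed point subspace shapes the landscape by separating parameter space. Here it acts indirectly. The first step shows that every closed, invariant, ruled set reaches it. This adapts the rank reduction of Barvinok and Pataki [1, 19].

**Lemma 3.3 (Compression).** *Let $m\ge s$. Over $\mathbb R$ or $\mathbb C$, let $\mathcal X$ be closed, $\Gamma$-invariant and ruled. Every point of $\mathcal X$ is joined to a narrow point by a path in $\mathcal X$.*

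Compression alone cannot exclude a local minimum, because a path of constant loss may begin at local minima and end at saddles. We need information that survives along the path. Rank bounds survive, since they are polynomial identities.

At a narrow point, the unused channels can repeat any second-order interaction of the used ones. The rank of the full Hessian is therefore much larger than that of the narrow Hessian. The next statement makes this quantitative.

**Proposition 3.4 (Rank amplification).** *Assume C2. Let $r\in\mathbb R^N$, $P=r^TF$ and $1\le\kappa\le N$. Let $\mathcal X$ be a ruled complex algebraic set. Suppose that at every point of $\mathcal X$, the columns of $\nabla^2P$ belonging to any one layer have rank at most $\kappa$. Then at every narrow point of $\mathcal X$, the Hessian of $P|_{\Theta^{\mathrm{nar}}}$ has rank less than $\kappa$.*

Suppose now that spurious minima exist for an open set of labels. Their loss defines a function $\Phi(y)$. Let $\kappa$ count the negative eigenvalues of its Hessian, and let $r$ be the residual.

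Local minimality gives the rank hypothesis of Proposition 3.4. On the other hand, narrow critical points that track the labels must reproduce the curvature of $\Phi$, so their Hessians have rank at least $\kappa$. Hence $\kappa=0$ and $\Phi$ is convex. Convexity forces the harmonic polynomial $P$ to have a local minimum, which is possible only if $r=0$. This last step handles degenerate critical points of all orders at once.

### 3.3 Exceptional labels

Two guarantees hold without excluding any labels. Neither depends on depth.

**Theorem 3.5.** *Assume C1 and let $y$ be arbitrary.*

*(a) If $m\ge2s$, every parameter is joined to $F^{-1}(y)$ by a path along which $\mathcal L_y$ does not increase.*

*(b) If $m\ge N$, every local minimum of $\mathcal L_y$ lies in $F^{-1}(y)$.*

## 4 Examples

Let $G$ be compact. Let $V$ be an orthogonal irrep with $\dim V\ge2$ whose only equivariant endomorphisms are real scalars. Examples are the standard representation of $S_3$ and the vector representation of $\mathrm O(3)$.

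For inputs $x,x'\in V^{\oplus(m+1)}$, consider the invariant network
$$f_\theta(x,x')=\langle x',W_L\cdots W_1x\rangle. \tag{2}$$
The maps $W_\ell$ are equivariant. Each hidden layer contains $m$ copies of $V$ and any number $k\ge\max(m,\dim V)$ of scalar channels. This is a network of Definition 2.1: the first layer embeds the components of $x$, and the root pairs its sources with the components of $x'$.

### 4.1 Lower bounds

**Theorem 4.1.** *Let $L\ge2$ and $m\ge2$.*

*(a) There are $N=(m+1)^2-1$ inputs and a nonempty open set of labels for which (2) can attain zero loss but has a local minimum of positive loss. No non-increasing path joins this minimum to a global one.*

*(b) There are $N=m+1$ labeled inputs for which (2) can attain zero loss but has a local minimum of positive loss.*

Thus Theorems 3.1 and 3.5(a) have the optimal order in $N$, and Theorem 3.5(b) is exact.

### 4.2 Relaxation

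The minima in Theorem 4.1 are caused by the constraint. Laurent and von Brecht [15] proved that every local minimum of a convex differentiable function of $W_L\cdots W_1$ is global, provided all hidden layers are at least as wide as the input.

The hidden layers of (2) have width $m\dim V+k\ge(m+1)\dim V$. Dropping equivariance therefore removes every spurious minimum, with or without data augmentation.

We can also keep exact equivariance and trade $\dim V$ scalar channels in each layer for one more copy of $V$. The same theorem, applied to the channel matrices, again excludes spurious minima. In this example, changing the hidden representation achieves what relaxation does, as anticipated in [24].

### 4.3 Self-products and activations

Theorem 3.1 can fail when a learned feature is multiplied by itself. Take $f(x)=(Wx)^TQ(Wx)$, one scalar input $x=1$, and any label $y<0$. Near $(W,Q)=(0,I)$ the output is nonnegative, so this point is a spurious minimum at every width. Pointwise activations can also produce spurious minima at every width, even without symmetry [8, 26].

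## 5 Conclusion

For multilinear tensor product networks, the spurious minima created by equivariance are controlled by one hyperparameter. Multiplicities of order $L\sqrt N$ remove them for every group, every set of inputs and almost all labels. At fixed depth, no smaller order works in general.

Several questions remain. We do not know whether Theorem 3.1 needs its dependence on $L$, and Theorem 3.5(a) suggests that it may not. Our results do not prove convergence of gradient descent, since saddles of high order remain. Channel-wise products, trainable radial networks and gates lie outside C1 and need further ideas.

## A Notation

| Symbol | Meaning |
|---|---|
| $L$, $m$ | Number of layers and smallest hidden multiplicity |
| $N$, $s$ | Dimension of the space of predictions, and $\lfloor\sqrt{2N}\rfloor$ |
| $\Theta_\ell$, $\Theta^{\mathrm{nar}}$ | Weights of layer $\ell$, and the narrow subspace |
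| $\Gamma$ | Group of channel changes of basis |
| $F$, $J$ | Prediction map and its Jacobian |
| $r$, $P$ | Residual $F(\theta)-y$, and the polynomial $r^TF$ with $r$ held fixed |

Transposes are never conjugated.

## B Other related works

Nordenfors, Ohlsson and Flinth [18] compare the stationary points of equivariant and augmented training. Their results, like those of [24], do not give conditions under which all local minima are global.

The scale $\sqrt N$ is familiar from the Burer–Monteiro method [5]. Second-order critical points are optimal at rank about $\sqrt{2N}$ when the cost or the constraint matrices are generic [4, 6]. Du and Lee [9] obtain a related result for shallow quadratic networks with a random regularizer. Without genericity, rank of order $N$ can be necessary [3], and Theorem 4.1(b) is in the spirit of that example. All these results concern quadratic parameterizations.

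For deep models, [15] treats linear networks without a bottleneck. Haeffele and Vidal [13] certify local minima of regularized homogeneous models that have an unused branch. Furman et al. [11] prove that minimum-norm local minima are global in their tree tensor network setting. Zhang et al. [25] study the distribution of local minima of matrix product states. Theorem 3.1 covers every local minimum under arbitrary linear measurements, and allows bond dimensions far below those needed to represent all tensors.

The proof of Theorem 3.5(a) uses a standard strategy for excluding spurious valleys: free some capacity at constant loss, then interpolate. See [23] for related arguments. Lemma D.1 is related to the codimension computations for products of matrices in [16].

## C Algebraic background

**Semialgebraic sets** [22, Chapters 2, 6 and 7]. Sets defined by polynomial inequalities and real quantifiers are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. We also use *smooth selection*: if the projection of a semialgebraic set $A\subset\mathbb R^N\times\mathbb R^k$ to $\mathbb R^N$ has interior, then $A$ contains the graph of a semialgebraic $C^2$ map on some open ball.

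**Inner rank** [7, Section 7.5]. Let $p$ be a matrix of noncommutative polynomials over $\mathbb C$. Its *inner rank* $\operatorname{rk}p$ is the least $\gamma$ such that $p=AB$ for polynomial matrices $A,B$, where $A$ has $\gamma$ columns. Substituting $s\times s$ matrices $W$ for the variables gives
$$\operatorname{rank}p(W)\le s\operatorname{rk}p. \tag{3}$$
The free algebra embeds in a skew field over which the ordinary rank of every such matrix equals its inner rank. In particular, inner rank is additive under direct sums, and it is the maximal number of left-independent rows over that skew field.

## D Proofs

### D.1 Compression

**Proof of Lemma 3.3.** Let $\mathbb K$ be the field and let $\theta\in\mathcal X$. Suppose that a hidden block $v$ in layer $\ell$ uses only its first $t$ channels, where $t>s$. Then $t^2>2N$. We remove one channel.

For a $t\times t$ matrix $\Delta$, define $\Delta\cdot\theta\in\Theta_\ell$ by applying $\Delta$ to the target index of every coupling with target $v$, and putting zero in the other couplings. Take $\Lambda$ from Definition 2.3. The matrices with $\Delta\cdot\theta\in\Lambda$ form a subspace of dimension at least $t^2-N>t^2/2$.

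This subspace contains a matrix with a nonzero eigenvalue in $\mathbb K$. Over $\mathbb R$, it contains a nonzero symmetric matrix by dimension counting. Over $\mathbb C$, it is too large to be totally isotropic for the nondegenerate form $\operatorname{tr}(\Delta\Delta')$, so it contains a matrix with $\operatorname{tr}\Delta^2\neq0$.

Rescale $\Delta$ so that $I+\Delta$ is singular, and follow the segment from $\theta$ to $\theta+\Delta\cdot\theta$. Next use a path in $\mathrm{SL}_t(\mathbb K)\subset\Gamma$ to move the range of $I+\Delta$ into the first $t-1$ channels. Channel $t$ now has no incoming weights.

The symmetry $\operatorname{diag}(1,\dots,1,\varepsilon^{-1})$ therefore multiplies its outgoing weights by $\varepsilon$ and changes nothing else. Let $\varepsilon\to0$. The limit lies in $\mathcal X$ and uses only $t-1$ channels of $v$. No step activates an unused channel of any block, so we can repeat until the point is narrow. ∎

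Every $y$ is attained at some multiplicities. Compressing its fiber shows that **$F$ maps onto $\mathbb R^N$ whenever $m\ge s$.**

### D.2 Kernels of noncommutative matrices

Divide a finite set of variables, called *letters*, into groups $1,\dots,d$. A word is *ordered* if its group numbers strictly increase from right to left. The empty word is ordered.

**Lemma D.1.** *Let $p$ have $b$ columns, with entries that are linear combinations of ordered words. Let $Y$ assign a complex $n\times n$ matrix to each letter, and let $u\in(\mathbb C^n)^b$. If $\operatorname{rk}p\ge k$, then*
$$\operatorname{codim}\{(Y,u):p(Y)u=0\}\ \ge\ kn-\binom k2 .$$

**Proof.** Deleting rows enlarges the solution set, so assume that $p$ has exactly $k$ independent rows. We use induction on $d$. If $d=0$, then $p$ is constant and the codimension is $kn$.

For $d\ge1$, write
$$p=p_0+\sum_{\xi\text{ in group }d}\xi\,p_\xi ,$$
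where $p_0$ and the $p_\xi$ involve only earlier groups. Let $Y'$ denote the matrices assigned to those groups. Given $(Y',u)$, define
$$E=\{\lambda\in\mathbb C^{1\times k}:(\lambda p_\xi)(Y')u=0\text{ for all }\xi\text{ in group }d\}.$$
We bound the codimension of the solutions with $\dim E=e$, separately for each $0\le e\le k$.

If $(Y',u)$ extends to a solution, then also $(\lambda p_0)(Y')u=0$ for every $\lambda\in E$. Thus $q_E(Y')u=0$, where $q_E$ has the rows $\lambda p_0$ and $\lambda p_\xi$, with $\lambda$ running through a basis of $E$. The $e$ independent rows $\lambda p$ are left combinations of rows of $q_E$. Hence $\operatorname{rk}q_E\ge e$.

By induction, for fixed $E$ these pairs $(Y',u)$ have codimension at least $en-\binom e2$. Letting $E$ vary in its Grassmannian lowers the codimension by at most $e(k-e)$.

Now fix such a pair. Place the matrices $Y_\xi$ of group $d$ side by side to form one matrix with $n$ rows. The equation $p(Y)u=0$ prescribes its values on $k$ vectors whose space of linear relations is $E$. This imposes $n(k-e)$ independent affine conditions.

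The total codimension is therefore at least
$$en-\binom e2-e(k-e)+n(k-e)=kn-\binom k2+\binom{k-e}2\ge kn-\binom k2. \qquad ∎$$

### D.3 Rank amplification

**Proof of Proposition 3.4.** Let $\theta'\in\mathcal X$ be narrow, and let $H'$ be the Hessian of $P|_{\Theta^{\mathrm{nar}}}$ there. Suppose that $\operatorname{rank}H'\ge\kappa$. Choose a layer $\ell$ whose columns in $H'$ have rank at least $\kappa/L$.

Put $n=m-s$. In each hidden block, call channels $1,\dots,s$ *live* and channels $s+1,\dots,s+n$ *spare*. Any further channels stay at zero. The hidden indices of a coupling are its *legs*.

*Step 1: paths leaving layer $\ell$.* Order the other layers by listing the ancestors of $\ell$ from bottom to top, followed by the remaining layers in order of increasing distance from the root.

A coupling outside layer $\ell$ has at most one *entry leg*, defined as follows. If its layer is an ancestor of $\ell$, this is its source in the child subtree containing $\ell$, if there is one. Otherwise it is its target.

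Consider a path in a diagram that starts at a coupling of layer $\ell$. It first ascends through ancestors of $\ell$, and then descends into a subtree not containing $\ell$. Either part may be empty. It therefore visits layers in the order just defined, and enters each coupling through its entry leg.

*Step 2: one polynomial matrix describes two Hessians.* A *letter* $\xi$ consists of a coupling outside layer $\ell$, its entry leg, a second leg, and live values for all remaining legs. We group letters by layer.

Letting the two chosen legs range over live channels gives an $s\times s$ slice $W'_\xi$ of $\theta'$. Letting them range over spare channels gives an $n\times n$ array of coordinates. In both cases the entry leg indexes columns. Distinct letters give disjoint spare arrays. Write $\theta'+Y$ for the point obtained by placing matrices $Y_\xi$ in these arrays.

A *port* consists of a coupling, one chosen leg, and live values for its other legs. It specifies $s$ live coordinates and $n$ spare coordinates.

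For a port $\alpha$ in layer $\ell$ and a port $\beta$ in another layer, define a noncommutative polynomial $p_{\beta\alpha}$ as follows. Sum over all diagrams $\tau$ that contain both couplings and whose connecting path begins and ends with the chosen legs. Also sum over the live values of the edges off this path, consistently with $\alpha$ and $\beta$. Each summand is the product of

- the scalar $r^Tc_\tau$,
- the entries of $\theta'$ at the nodes off the path, and
- the letters at the interior nodes of the path, written from right to left.

By Step 1, all words in the matrix $p=(p_{\beta\alpha})$ are ordered. We claim two properties.

First, let $\delta$ be a narrow direction in layer $\ell$ and $\delta'$ a narrow direction in the other layers. Contracting each diagram along the connecting path gives
$$H'(\delta',\delta)=\sum_{\alpha,\beta}(\delta'_\beta)^T\,p_{\beta\alpha}(W')\,\delta_\alpha ,$$
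where $\delta_\alpha,\delta'_\beta\in\mathbb C^s$ are the live coordinates of the ports. Since $H'$ vanishes on $\Theta_\ell\times\Theta_\ell$, inequality (3) gives
$$\kappa/L\le\operatorname{rank}p(W')\le s\gamma,\qquad\text{where }\gamma=\operatorname{rk}p. \tag{4}$$

Second, $p(Y)$ is the submatrix of $\nabla^2P(\theta'+Y)$ indexed by the spare coordinates of the ports. To see this, consider a nonzero term in such a second derivative, and the subgraph of its diagram formed by edges with spare values. The two differentiated nodes have degree one in this subgraph. Every other node has degree zero or two. As the diagram is a tree, the subgraph is exactly the connecting path. Summing over its spare values multiplies the matrices $Y_\xi$ in order, which proves the claim.

*Step 3: dimension count.* Let $\mathcal Y=\{Y:\theta'+Y\in\mathcal X\}$. This algebraic set contains zero. By the hypothesis and the second property,
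$$\operatorname{rank}p(Y)\le\kappa\qquad\text{for all }Y\in\mathcal Y.$$
Since $\mathcal X$ is ruled, through each point of $\mathcal Y$ and for each layer there passes an affine subspace of $\mathcal Y$ that has codimension at most $N$ in that layer's $Y$-coordinates. At a smooth point, the tangent space contains all these directions. Layer $\ell$ has no letters, so $\operatorname{codim}\mathcal Y\le(L-1)N$.

Set $k=\lceil\sqrt{2LN}\,\rceil$ and $j=\lceil k/\gamma\rceil$, noting that $\gamma\ge1$ by (4). The set
$$\{(Y,u_1,\dots,u_j):Y\in\mathcal Y,\ p(Y)u_i=0\text{ for all }i\}$$
has codimension at most
$$(L-1)N+j\kappa\ \le\ (L-1)N+\kappa+k\kappa/\gamma\ \le\ LN+kLs .$$
It lies in the solution set of the direct sum of $j$ copies of $p$, whose inner rank is $j\gamma\ge k$. Lemma D.1 gives $kn-\binom k2\le LN+kLs$. Therefore
$$n\le Ls+\frac{LN}{k}+\frac{k-1}{2}<Ls+\sqrt{2LN}.$$
Hence $m=n+s<(L+\sqrt L+1)\sqrt{2N}$, contradicting C2. ∎

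### D.4 The main theorem

**Proof of Theorem 3.1.** The set of labels admitting a local minimum with $F(\theta)\ne y$ is semialgebraic. It suffices to show that it has empty interior. Suppose otherwise.

*Step 1: the local value function.* Apply smooth selection to a local minimum together with a radius on which it minimizes. After shrinking the domain, we obtain open balls $O\subset\mathbb R^N$ and $\Omega\subset\Theta$, and a semialgebraic $C^2$ map $\theta:O\to\Omega$, such that $\theta(y)$ minimizes $\mathcal L_y$ over $\Omega$. Put
$$z(y)=F(\theta(y)),\qquad r(y)=z(y)-y\ne0,\qquad \Phi(y)=\min_\Omega\mathcal L_y=\tfrac12|r(y)|^2.$$
Since $\theta(y)$ is critical, $\nabla\Phi=-r$. Writing $K=\nabla^2\Phi$, we get
$$\partial_yr=-K,\qquad \partial_yz=I-K. \tag{5}$$

Fix $y$, and abbreviate $z=z(y)$, $r=r(y)$ and $P=r^TF$. Any $\vartheta\in\Omega$ has loss $\frac12|r|^2$ for the label $F(\vartheta)-r$. So whenever that label lies in $O$,
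$$\Phi\big(F(\vartheta)-r\big)\le\Phi(y), \tag{6}$$
with equality if $F(\vartheta)=z$.

Let $\kappa$ be the largest number of negative eigenvalues of $K$ on $O$. This number is attained on an open set, so we may shrink $O$ and assume it is constant.

*Step 2: $\kappa\ge1$.* If $\kappa=0$, then $\Phi$ is convex. For $\vartheta$ near $\theta(y)$, inequality (6) gives
$$\Phi(y)\ge\Phi\big(y+F(\vartheta)-z\big)\ge\Phi(y)-r^T\big(F(\vartheta)-z\big).$$
Thus $P$ has a local minimum at $\theta(y)$. But $P$ is affine in each coordinate, hence harmonic, so it is constant. Since $F$ is onto, this forces $r=0$, a contradiction.

*Step 3: a rank bound on the fiber.* Fix $y\in O$ and let $X=\Omega\cap F^{-1}(z)$. By (6), every point of $X$ is a local maximum of $\vartheta\mapsto\Phi(F(\vartheta)-r)$. The first- and second-order conditions give
$$\nabla P=0,\qquad\nabla^2P\succeq J^TKJ\qquad\text{on }X.$$
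So $\nabla^2P$ has at most $\kappa$ negative eigenvalues there.

As a bilinear form, $\nabla^2P$ vanishes on $\Theta_\ell\times\Theta_\ell$. The image of $\Theta_\ell$ in $\Theta/\ker\nabla^2P$ is therefore totally isotropic for a nondegenerate form with at most $\kappa$ negative eigenvalues. Its dimension is at most $\kappa$. Equivalently, the columns of $\nabla^2P$ belonging to any one layer have rank at most $\kappa$.

*Step 4: passing to a narrow point.* Let $\mathcal X$ be the complex Zariski closure of $X$. The equations $F=z$ and $\nabla P=0$, and the rank bounds of Step 3, hold throughout $\mathcal X$.

The set $\mathcal X$ is invariant under the complex group $\Gamma$. Indeed, for $\vartheta\in X$, all real symmetries sufficiently near the identity keep $\vartheta$ in $X$. These are Zariski dense in the complex group. So every complex symmetry maps $X$, and hence $\mathcal X$, into $\mathcal X$.

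The set $\mathcal X$ is also ruled. For $\vartheta\in X$, a neighborhood of $\vartheta$ in $\vartheta+\ker(J(\vartheta)|_{\Theta_\ell})$ lies in $X$, so the complexification of this affine space lies in $\mathcal X$. Now let $\Lambda$ range over the Grassmannian of subspaces of $\Theta_\ell\otimes\mathbb C$ of dimension $\max(\dim\Theta_\ell-N,0)$. The condition $\vartheta+\Lambda\subset\mathcal X$ is Zariski closed in $(\vartheta,\Lambda)$. Since the Grassmannian is projective, the set of $\vartheta$ admitting such a $\Lambda$ is Zariski closed. It contains $X$, so it contains $\mathcal X$.

Lemma 3.3 and Proposition 3.4 now apply. For every $y\in O$, they give a complex narrow point $\theta'$ with
$$F(\theta')=z(y),\qquad J'^Tr(y)=0,\qquad\operatorname{rank}H'<\kappa. \tag{7}$$
Here $J'$ is the Jacobian of $F|_{\Theta^{\mathrm{nar}}}$ and $H'$ is the Hessian of $r(y)^TF|_{\Theta^{\mathrm{nar}}}$, both at $\theta'$.

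*Step 5: varying the labels.* Conditions (7) are semialgebraic in $y$ and the real and imaginary parts of $\theta'$. Select a smooth solution $\theta'(y)$ on a smaller ball, and put $T=\partial_y\theta'$. Differentiating the two equations in (7) and using (5) gives
$$J'T=I-K,\qquad H'T=J'^TK.$$
Consequently,
$$T^TH'T=(I-K)K.$$
Each negative eigenvalue $\mu$ of $K$ gives a nonzero eigenvalue $(1-\mu)\mu$ of the right side. Hence $\operatorname{rank}H'\ge\kappa$, contradicting (7). ∎

**Proof of Corollary 3.2.** In (a), the projection of the labels to $\mathcal S$ has a density, so $D(y)\ne0$ almost surely. In (b), $F$ is onto, so $D\circ F$ is a nonzero polynomial in the teacher's weights. It vanishes with probability zero. ∎

### D.5 Exceptional labels

**Proof of Theorem 3.5.** (a) By Lemma 3.3, move within the starting fiber to a narrow point $\theta'$. Choose a narrow $\theta''$ with $F(\theta'')=y$. Gradually install the non-root weights of $\theta''$ in channels $s+1,\dots,2s$, keeping its root weights at zero. The predictions do not change. Then scale the root weights of $\theta'$ and $\theta''$ by $1-t$ and $t$ respectively. The predictions are $(1-t)F(\theta')+ty$, so the loss falls monotonically to zero.

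(b) Let $\theta$ minimize the loss on an open ball $\Omega$. Put $r=F(\theta)-y$ and $X=\Omega\cap F^{-1}(F(\theta))$, and suppose that $r\neq0$. Every point of $X$ is critical. Thus $J^Tr=0$ on $X$, and $\operatorname{rank}J\le N-1<m$ there.

A *partial diagram* $\sigma$ is a subtree of a diagram containing its root. Some of its source legs may be open. Define a tensor $T_\sigma$, indexed by the open legs, as a sum over all diagrams $\tau$ extending $\sigma$. The summand is $r^Tc_\tau$ times the tensor product of the contracted branches attached at those legs. We show by induction on the size of $\sigma$ that $T_\sigma=0$ on $X$.

If $\sigma$ is a single root coupling $a$, then $T_\sigma=\nabla_{W_a}(r^TF)=0$.

Suppose that $T_\sigma=0$ on $X$, and let $w$ be an open leg, owned by layer $\ell$. Fix the indices of the other open legs. Then
$$T_\sigma=\sum_{a\text{ with target }w}W_a\,T_{\sigma+a}\in\mathbb R^{m_w},$$
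where $\sigma+a$ attaches $a$ at $w$, and the product contracts the source legs of $a$. The tensors $T_{\sigma+a}$ do not depend on layer $\ell$.

At a point of $X$, the right side is thus a linear function of that layer. It vanishes on $\ker(J|_{\Theta_\ell})$, because small moves in these directions stay in $X$. Its rank is therefore less than $m_w$. If any $T_{\sigma+a}$ were nonzero at the fixed indices, it would map onto $\mathbb R^{m_w}$. So all of them vanish, completing the induction.

For a complete diagram, $T_\tau=r^Tc_\tau$. The $c_\tau$ span $\mathbb R^N$, so $r=0$, a contradiction. ∎

### D.6 Lower bounds

**Proof of Theorem 4.1.** Put $q=m+1$. By Schur's lemma, network (2) computes $\langle x',(M\otimes I_V)x\rangle$, where $M$ ranges over all singular $q\times q$ matrices. The matrix $M$ depends continuously on the weights. So any weights representing a local minimum among singular matrices form a local minimum of the network. Since $\dim V\ge2$, every functional $\operatorname{tr}(A^TM)$ with $\operatorname{rank}A\le2$ is the prediction at some input.

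(a) The traceless matrices have a basis of matrices of rank at most two. Use the corresponding $q^2-1$ inputs. Labels then correspond to classes of matrices $M^*$ modulo $\mathbb RI$. The loss is $\frac12\|M-M^*\|_*^2$, where $\|\cdot\|_*$ is a seminorm with kernel $\mathbb RI$.

Let $M_0=\operatorname{diag}(0,0,1,2,\dots,q-2)$. Let $\mathcal B$ be the compact set of singular matrices within operator-norm distance $1/2$ of $M_0$. For $M^*=M_0$, the only zero of the loss in $\mathcal B$ is $M_0$. By compactness, for every $M^*$ close enough to $M_0$, the loss at $M_0$ is below the loss at every point of $\mathcal B$ at distance exactly $1/2$. A minimizer over $\mathcal B$ is then a local minimum, and no non-increasing path from it leaves $\mathcal B$.

Restrict to the nonempty open set of such $M^*$ whose two eigenvalues near zero are not real. The singular matrices with zero loss are $M^*-tI$, where $t$ is a real eigenvalue of $M^*$. For $M^*$ sufficiently close to $M_0$, real eigenvalues exist and all lie near $1,\dots,q-2$. So zero loss is attainable, but only outside $\mathcal B$.

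(b) Index rows and columns by $0,\dots,m$. Measure $M_{00}$ with label $-1$, and measure $M_{0j}-M_{j0}$ with label $0$ for $1\le j\le m$. The singular matrix $\operatorname{diag}(-1,0,\dots,0)$ has zero loss.

Every singular matrix near $\operatorname{diag}(0,I_m)$ has the form
$$M=\begin{pmatrix}u^TB^{-1}v&u^T\\ v&B\end{pmatrix},\qquad\|B^{-1}-I\|\le1.$$
Its loss satisfies
$$2\mathcal L_y=(1+u^TB^{-1}v)^2+|u-v|^2\ge1+|u|^2+|v|^2+2u^T(B^{-1}-I)v\ge1.$$
Equality holds at $\operatorname{diag}(0,I_m)$, which is therefore a local minimum with loss $1/2$. ∎
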